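\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\Ja}{J_{\alpha}}
\newcommand{\tJa}{\tilde{J}_{\alpha}}
\newcommand{\aw}{w_{\alpha}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{Error Bounds for Extended Source Inversion:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended source inversion estimates the slowness of a homogeneous fluid from one pressure trace by penalizing the spread of the source wavelet in time. Symes stated that the slowness error at every stationary point is bounded in terms of the wavelet's support radius and the noise-to-signal ratio, whatever the penalty weight. That statement is correct for exact data, but as printed it is false at every positive noise level. This paper replaces the original argument by a single inequality, which compares the data energy inside and outside the support of the signal. The inequality describes exactly which slownesses can be stationary, so it proves Symes' bound for precisely those parameters for which the bound is true. It also gives, for every penalty weight, an error bound quadratic in the noise level. For an explicit range of weights, global minimizers obey the original bound, with its original constant and noise range.
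\end{abstract}

\section{Introduction}

Least-squares fitting of wave data tends to produce local minima far from the model that generated the data \citep{VO}. Source extension tries to remove them by admitting wavelets of arbitrary duration and charging a penalty for that freedom. The transmission of one pulse through a homogeneous fluid is simple enough that the success of this strategy can be decided by proof.

For exact data, \citet{S20} located the stationary points by inspecting the sign of the gradient. The main results of \citet{S21} are this noise-free bound (his Theorem 4) and its extension to noisy data (his Theorem 5; all numbers refer to the arXiv version). Let $m_*$ be the true slowness, $r$ the source-receiver distance, $\mu$ the support radius of the true wavelet, and $\eta$ the noise-to-signal ratio. Theorem 5 asserts that, for every penalty weight $\alpha>0$, each stationary point $m$ of the reduced objective satisfies
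\begin{equation}
\label{eqn:claim}
|m-m_*|\le\left(1+\frac{2q}{1-q}\right)\frac{\mu}{r},
\qquad q=\eta(1+\eta),
\end{equation}
provided that $q<1$, that is, $\eta<(\sqrt5-1)/2$. The assertion reappears as Result 2 of \citet{SCM}. The argument for it passes through the normal equation, a lower bound for the noise-free gradient, a perturbation estimate, and an optimization of parameters. I know of no other argument, and of no earlier correction.

\emph{The assertion cannot be proved in its printed generality, because it is false.} An arbitrarily weak echo of the signal can create a local minimizer arbitrarily far from $m_*$ (Proposition \ref{prop:echo}). What I give instead is a short proof of an error bound that holds for every $\alpha>0$ and $\eta<1$ (Theorem \ref{thm:main}). It contains the noise-free theorem at full strength. It also loses nothing for noisy data: its basic inequality has a converse, and so yields (\ref{eqn:claim}) for every set of parameters for which that bound is valid (Theorem \ref{thm:sharp}). Finally, (\ref{eqn:claim}) holds throughout the range $q<1$ for global minimizers, if $\alpha$ is matched to the duration of the wavelet (Theorem \ref{thm:global}).

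The simplification comes from never comparing the noisy gradient with the noise-free one. The only property of the noise needed is that at most a fraction $\eta^2$ of the data energy lies outside the support of the signal. This puts the problem in the setting of the contamination model of \citet{H64}: the normalized squared trace is a probability density, and the estimated arrival time is an M-estimate of its location, with the loss function of \citet{GM}. Balancing the good mass against the worst placement of the bad mass is the standard way to compute maximum bias in robust statistics. Spurious optima caused by outliers are also familiar there \citep{Reeds}, as is the control of global optima by comparison of objective values \citep{H84}. I borrow these ideas, and at $\eta=0$ the proof reduces to the sign argument of \citet{S20}. No result from any of these papers is assumed.

The next two sections set up the problem and prove one elementary fact each. The last section combines them to locate the stationary points. The Appendix identifies the steps at which the earlier argument fails.

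\section{An Acoustic Transmission Inverse Problem}

The setting is that of \citet{S21}. Slowness ranges over $M=(m_{\min},m_{\max})$, with $m_{\min}>0$, and the trace is recorded on $T=[t_{\min},t_{\max}]$. All functions are real. A point source with wavelet $w\in L^2(\bR)$ produces at distance $r>0$ the trace
\[
F[m]w(t)=\frac{1}{4\pi r}\,w(t-mr),\qquad t\in T.
\]
For $0<\lambda\le\lambda_{\max}$, let $W_\lambda$ be the space of wavelets supported in $[-\lambda,\lambda]$. As in that paper, the record is assumed long enough to contain every such arrival:
\begin{equation}
\label{eqn:record}
[m_{\min}r-\lambda_{\max},\,m_{\max}r+\lambda_{\max}]\subset T.
\end{equation}

\begin{quote}
\noindent{\bf Inverse Problem:} for $d\in L^2(T)$ and prescribed $\epsilon$ and $\lambda$, produce $m\in M$ and $w\in W_\lambda$ with $\|F[m]w-d\|\le\epsilon\|d\|$.
\end{quote}

Fix $m_*\in M$ and $0<\mu\le\lambda_{\max}$. For $0\le\eta<1$, say that $d$ \emph{has noise level} $\eta$ if
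\[
d=d_*+n,\qquad d_*=F[m_*]w_*,\qquad 0\ne w_*\in W_\mu,\qquad \|n\|=\eta\|d_*\|.
\]
The signal $d_*$ vanishes outside $I=[m_*r-\mu,\,m_*r+\mu]\subset T$. Set
\[
S=\int_I d^2\,dt,\qquad N=\int_{T\setminus I}d^2\,dt,\qquad \theta=\frac{\eta^2}{1-\eta^2}.
\]

\begin{proposition}
\label{prop:energy}
If $d$ has noise level $\eta<1$, then $N\le\eta^2\|d\|^2$. Consequently $S>0$ and $N\le\theta S$.
\end{proposition}

\begin{proof}
Since $\eta<1$, $d\ne0$. Let $\phi$ be the angle between $d$ and $d_*$. Multiples of $d_*$ vanish outside $I$, so
\[
\sqrt N\le\operatorname{dist}(d,\bR d_*)=\|d\|\sin\phi,
\qquad
\|d_*\|\sin\phi=\operatorname{dist}(d_*,\bR d)\le\|n\|.
\]
Thus $\sqrt N\le\eta\|d\|$. The rest follows from $\|d\|^2=S+N$.
\end{proof}

\section{Extended Source Inversion}

Let $\tau=\sup\{|t-mr|:t\in T,\ m\in M\}$ and $a(t)=\min(|t|,\tau)$. For $\alpha>0$ and $d\neq0$, the extended objective and its reduction by variable projection \citep{GP} are
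\[
\Ja[m,w;d]=\frac{\|F[m]w-d\|^2+\alpha^2\|aw\|^2}{2\|d\|^2},
\qquad
\tJa[m;d]=\inf_{w\in L^2(\bR)}\Ja[m,w;d].
\]
Write
\[
k=4\pi r\alpha,\qquad K(s)=\frac{1}{1+k^2s^2},\qquad \psi(s)=sK(s)^2.
\]
Then $K'=-2k^2\psi$ and $\psi'=(1-3k^2s^2)K^3$. So $\psi$ is odd, and on $[0,\infty)$ it rises to the maximum $3\sqrt3/(16k)<1/(3k)$ at $s=1/(\sqrt3k)$, then falls to zero.

\begin{proposition}
\label{prop:reduced}
The infimum defining $\tJa[m;d]$ is attained at the wavelet $\aw[m;d]$ that vanishes outside $T-mr$ and satisfies $F[m]\aw[m;d](t)=K(mr-t)d(t)$. Moreover,
\begin{align}
\label{eqn:value}
\tJa[m;d]&=\frac12-\frac{\Phi(m)}{2\|d\|^2},
\qquad \Phi(m)=\int_TK(mr-t)\,d(t)^2\,dt,\\
\label{eqn:grad}
\frac{d}{dm}\tJa[m;d]&=\frac{rk^2}{\|d\|^2}\int_T\psi(mr-t)\,d(t)^2\,dt.
\end{align}
\end{proposition}

\begin{proof}
Values of $w$ outside $T-mr$ only add to the penalty, so take them to be zero. Then $u=F[m]w$ ranges over all of $L^2(T)$. With $K=K(mr-t)$, the numerator of $\Ja$ is the integral over $T$ of
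\[
(u-d)^2+k^2(mr-t)^2u^2=\frac{(u-Kd)^2}{K}+(1-K)d^2.
\]
This is least at $u=Kd$, which gives (\ref{eqn:value}). Since $K'$ is bounded, one may differentiate under the integral sign to obtain (\ref{eqn:grad}).
\end{proof}

\section{Stationary Points}

Given $m\in M$, let $x=|m-m_*|r$ be the error in arrival time. Measure the lag from $mr$ in the direction of the signal: put $s=mr-t$ if $m\ge m_*$, and $s=t-mr$ otherwise. Then $I$ corresponds to $x-\mu\le s\le x+\mu$. On $T$ one has $|s|\le\tau$, and the least value of $s$ is $-\ell$, where $\ell=t_{\max}-mr$ in the first case and $\ell=mr-t_{\min}$ in the second. By (\ref{eqn:record}), $\ell\ge\mu$. Define
\[
p(m)=\min_{|s-x|\le\mu}\psi(s),\qquad P(m)=\max_{0\le s\le\ell}\psi(s)>0,
\]
so that $\psi(s)\ge p(m)$ on $I$ and $\psi(s)\ge-P(m)$ on $T$. Neither quantity depends on the data. By (\ref{eqn:grad}), $m$ is stationary exactly when $\int_T\psi(s)d^2\,dt=0$.

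\begin{theorem}
\label{thm:main}
Suppose that $\alpha>0$, that $d$ has noise level $\eta<1$, and that $m\in M$ is a stationary point of $\tJa[\cdot;d]$. Then
\begin{equation}
\label{eqn:balance}
p(m)<\theta P(m).
\end{equation}
Consequently, with $C=(1+k^2\tau^2)^2\min\{\tau,1/(3k)\}$,
\begin{equation}
\label{eqn:bound}
|m-m_*|<\frac{\mu}{r}+\frac{C}{r}\,\frac{\eta^2}{1-\eta^2}.
\end{equation}
In particular, $|m-m_*|<\mu/r$ for noise-free data, and (\ref{eqn:claim}) holds whenever $q<1$ and $\eta C\le2\mu$.
\end{theorem}

\begin{proof}
The function $\psi$ takes the value $p=p(m)$ only finitely often, and $S>0$. So Proposition \ref{prop:energy} gives
\[
0=\int_T\psi(s)\,d^2\,dt>pS-PN\ge(p-\theta P)S,
\]
which is (\ref{eqn:balance}). Inequality (\ref{eqn:bound}) is trivial if $x<\mu$. Otherwise it follows from (\ref{eqn:balance}), since $p\ge(x-\mu)K(\tau)^2$ and $P\le\min\{\tau,1/(3k)\}$. Finally, $\eta C\le2\mu$ and $q<1$ imply $C\theta\le2\mu\eta/(1-\eta^2)\le2\mu q/(1-q)$.
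\end{proof}

\noindent{\bf Remark:} The case $\eta=0$ is Theorem 4 of \citet{S21}. If $q<1$ then $\theta\le\eta$, so (\ref{eqn:bound}) also bounds the error at every stationary point by a linear combination of $\mu$ and $\eta$, as announced in the abstract of that paper. However, the coefficient of $\eta$ depends on the weight and on the length of the record, and it grows with $k\tau$.

\medskip
The proof of the error bound is now complete. The next result shows that nothing stronger than (\ref{eqn:balance}) can be deduced from the hypotheses.

\begin{theorem}
\label{thm:sharp}
Fix $r,M,T,m_*,\mu$ as above, $\alpha>0$, and $0\le\eta<1$.
\begin{enumerate}
\item A slowness $m\in M$ is a stationary point of $\tJa[\cdot;d]$ for some $d$ of noise level $\eta$ if and only if (\ref{eqn:balance}) holds.
\item Suppose that $q<1$. The bound (\ref{eqn:claim}) holds at all stationary points, for all data of noise level $\eta$, if and only if
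\begin{equation}
\label{eqn:criterion}
\min\{\psi(x-\mu),\psi(x+\mu)\}\ge\theta P(m)
\quad\text{for all $m\in M$ with } x>\frac{1+q}{1-q}\,\mu.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Item 2 follows from item 1, because for $x\ge\mu$ the minimum defining $p(m)$ is attained at an endpoint. In view of Theorem \ref{thm:main}, it remains to assume (\ref{eqn:balance}) and construct $d$. Any nonzero $L^2$ function supported in $I$ may serve as $d_*$.

If $x<\mu$, then $mr$ is interior to $I$. Take $d_*$ even about $mr$ and $d=(1+\eta)d_*$. Since $\psi$ is odd, $m$ is stationary.

If $x\ge\mu$, then $s\ge0$ on $I$. Let $f$ and $g$ be indicator functions of short intervals, scaled to unit norm. Place the first in $I$, at a point where $\psi(s)=p$. Place the second in $T\cap\{s<0\}$, at a point where $\psi(s)=-P$. For short enough intervals, (\ref{eqn:balance}) gives
\[
0<\beta^2:=\frac{\int\psi(s)f^2\,dt}{-\int\psi(s)g^2\,dt}<\theta.
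\]
The supports are disjoint, so $m$ is stationary for $d=c(f+\beta g)$, for every $c>0$. With $d_*=f$, the squared noise level is $(1-c)^2+c^2\beta^2$. This equals $1$ at $c=0$, and equals $\beta^2/(1+\beta^2)<\eta^2$ at $c=1/(1+\beta^2)$. It therefore equals $\eta^2$ for some $c>0$.
\end{proof}

\noindent{\bf Remark:} Suppose that $\eta>0$ and that $M$ contains some $m$ outside the interval defined by (\ref{eqn:claim}). Then (\ref{eqn:criterion}) fails for all large $\alpha$, since $\psi(x+\mu)=O(k^{-4})$, whereas $P(m)=3\sqrt3/(16k)$ for large $k$.

\medskip
The failure of (\ref{eqn:claim}) does not depend on large weights or special wavelets, and it occurs at local minimizers. To see this, let the noise be an echo of the signal. \citet{S21} considered such data at $\eta=1$, outside the range of his theorem.

\begin{proposition}
\label{prop:echo}
Suppose that $0<\eta<1$, $0\ne w_*\in W_\mu$, $h>\mu$, $m_*+3h/r\in M$, and
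\begin{equation}
\label{eqn:echo}
(1+\eta^2)K(h-\mu)<\eta^2K(\mu).
\end{equation}
Then $d=F[m_*]w_*+\eta F[m_*+2h/r]w_*$ has noise level $\eta$, and $\tJa[\cdot;d]$ has a local minimizer $m$ with $h<(m-m_*)r<3h$.
\end{proposition}

\begin{proof}
Scale so that $\|d_*\|=1$. The two arrivals lie in $T$, have disjoint supports, and carry energies $1$ and $\eta^2$. At $mr=m_*r+2h$, the echo alone gives $\Phi(m)\ge\eta^2K(\mu)$. At $mr=m_*r+h$ and at $mr=m_*r+3h$, the support of $d$ is at distance at least $h-\mu$ from $mr$, so $\Phi(m)\le(1+\eta^2)K(h-\mu)$. By (\ref{eqn:echo}), the maximum of $\Phi$ between these two points is attained in the interior. Now apply (\ref{eqn:value}).
\end{proof}

For any fixed positive $\alpha,r,\mu,\eta$, condition (\ref{eqn:echo}) holds for all large $h$. The right-hand side of (\ref{eqn:claim}) does not involve $h$, $M$ or $T$, so that bound fails once $M$ and $T$ are long enough.

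\medskip
\noindent{\bf Remark:} Ordinary parameter values suffice. In kilometers and seconds, take
\begin{gather*}
r=4,\quad M=(0.125,0.6),\quad T=[0,3],\quad m_*=0.4,\\
\mu=\lambda_{\max}=0.025,\quad \alpha=1,\quad \eta=0.3,\quad h=0.2.
\end{gather*}
Then $k\mu=0.4\pi$ and $k(h-\mu)=2.8\pi$, so the left side of (\ref{eqn:echo}) is below $0.014$ and the right side is above $0.03$. There is thus a local minimizer with $m-m_*>0.05$, whereas (\ref{eqn:claim}) asserts $|m-m_*|<0.015$. The two slownesses and the values of $\mu,\alpha,\eta$ are those of Experiment 3 in \citet{SCM}, with the receiver moved from 1 km to 4 km.

\medskip
The bound (\ref{eqn:claim}) does survive on records of any length, and in the whole range $q<1$, if the weight is chosen suitably and stationary points with large objective value are excluded.

\begin{theorem}
\label{thm:global}
Suppose that
\begin{enumerate}
\item $d$ has noise level $\eta<(\sqrt5-1)/2$;
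\item $\alpha>0$ and $\eta\le8\pi r\alpha\mu\le1$; and
\item $m\in M$ is a stationary point with $\tJa[m;d]\le\tJa[m_*;d]$, for instance a global minimizer.
\end{enumerate}
Then
\[
|m-m_*|\le\frac{\mu}{r}+\frac{\theta}{kr(1-q)}\le\left(1+\frac{2q}{1-q}\right)\frac{\mu}{r}.
\]
\end{theorem}

\begin{proof}
Since $k\mu\le1/2$, one has $K(m_*r-t)\ge4/5$ on $I$, so $\Phi(m)\ge\Phi(m_*)\ge4S/5$. The part of $\Phi(m)$ from outside $I$ is at most $N\le\theta S\le\eta S$. Hence $\int_IK(s)d^2\,dt\ge(4/5-\eta)S>0$, and by the Cauchy--Schwarz inequality
\[
\int_IK(s)^2d^2\,dt\ge\left(\tfrac45-\eta\right)^2S\ge\frac{1-q}{3}\,S.
\]
The last step holds because $3(\frac45-\eta)^2-(1-q)=(2\eta-\frac{19}{20})^2+\frac{7}{400}$. One may assume $x>\mu$. Since $s\ge x-\mu$ on $I$ and $m$ is stationary,
\[
(x-\mu)\,\frac{1-q}{3}\,S\le\int_I\psi(s)d^2\,dt=-\int_{T\setminus I}\psi(s)d^2\,dt\le\frac{\theta S}{3k}.
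\]
This proves the first inequality. For the second, $\eta/k\le2\mu$ gives $\theta/k\le2\mu\eta/(1-\eta^2)\le2\mu q$, since $(1+\eta)(1-\eta^2)=1+\eta(1-q)\ge1$.
\end{proof}

\noindent{\bf Remark:} The weight $\alpha=1/(8\pi r\mu)$ satisfies hypothesis 2 without knowledge of $\eta$, and gives $|m-m_*|\le(1+2\eta^2+O(\eta^3))\mu/r$. Proposition \ref{prop:echo} shows that the comparison of values in hypothesis 3 cannot be dropped. A local descent method need not reach a point that satisfies it.

\medskip
Each of these slowness bounds leads to a solution of the Inverse Problem by truncation of the wavelet, the procedure used in Theorem 6 of \citet{S21}.

\begin{corollary}
Suppose that $d$ has noise level $\eta<1$, that $m\in M$, and that $|m-m_*|r+\mu\le\lambda\le\lambda_{\max}$. Then $(m,\mathbf 1_{[-\lambda,\lambda]}\aw[m;d])$ solves the Inverse Problem whenever
\[
\epsilon\ge\left[\left(\frac{k^2\lambda^2}{1+k^2\lambda^2}\right)^2+\eta^2\right]^{1/2}.
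\]
\end{corollary}

\begin{proof}
By Proposition \ref{prop:reduced}, the predicted trace is $K(s)d$ where $|s|\le\lambda$, and zero elsewhere. On $I$ one has $|s|\le\lambda$, so the residual is at most $(1-K(\lambda))|d|$ in absolute value. Outside $I$ it is at most $|d|$. Square, integrate, and use $N\le\eta^2\|d\|^2$.
\end{proof}

\section*{APPENDIX: GAPS IN THE EARLIER ARGUMENT}

Three steps in the derivation of (\ref{eqn:claim}) by \citet{S21} are invalid. Proposition and theorem numbers in this list refer to that paper.

\begin{itemize}
\item Proposition 4 claims, for $\lambda>\mu$, a positive lower bound on the size of the noise-free gradient that is uniform over $x>\lambda$ and independent of $M$. Its proof confines the lags of the signal to $(\lambda-\mu,\lambda+\mu)$, but they range over $[x-\mu,x+\mu]$. In fact (\ref{eqn:grad}) gives
\[
\left|\frac{d}{dm}\tJa[m;d_*]\right|\le\frac{r}{k^2(x-\mu)^3}\qquad(x>\mu).
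\]
This decay is what allows a weak, distant echo to create a minimum.

\item Proposition 6 bounds the change in the gradient due to noise using the factor $\eta(1+\eta)\|d_*\|^2$ for $\|d+d_*\|\,\|d-d_*\|$. For $n=\eta d_*$ this product is $\eta(2+\eta)\|d_*\|^2$.

\item The proof of Theorem 5 maximizes the right-hand side of a sufficient condition over $\alpha$. It therefore verifies that condition for one weight, whereas the theorem is stated for all weights.
\end{itemize}

None of these affects the noise-free theorem, which requires only the sign of the gradient.

\end{document}
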